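\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}

\begin{document}

\begin{center}
{\large\bf Best Approximate Solutions for Generalized Nash Games\\
without Approximative Compactness}\\[3mm]
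Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Sultana and Valecha proved that a generalized Nash game with non-self constraint maps has a best approximate solution when its strategy sets are convex and approximatively compact. We replace approximative compactness by a scale of weaker conditions: a set is $n$-proximinal if no $n$-fold iterated Kuratowski limit of its sets of nearest points is empty. Our existence theorem contains theirs, and it allows arbitrarily many players with merely $n$-proximinal strategy sets, provided that these players react to an $n$-dimensional aggregate. In separable Fr\'echet spaces the condition is necessary as well as sufficient, for every $n$. As a consequence we characterize, with no aggregate assumed, the convex Chebyshev sets that guarantee existence, and the subspaces of finite codimension that guarantee it in games with finitely many players. All the conditions in the scale are distinct. In particular, existence can fail for closed subspaces of a reflexive space, and it can be guaranteed although the metric projection has no upper semi-continuous compact valued selection.

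\medskip\hrule

\section{Introduction}

In the games of Nash \cite{nash} every player chooses from a fixed set. Debreu \cite{debreu} let the feasible set depend on the choices of the other players, which gives the \emph{generalized Nash equilibrium problem} (GNEP). Tian and Zhou \cite{tian} solved it for arbitrarily many players in locally convex topological vector spaces (t.v.s.) under weak continuity assumptions. Motivated by electricity markets, Aussel, Sultana and Vetrivel \cite{aussel} studied games in which the feasible set $F_i(x_{-i})$ of a player need not meet the strategy set $X_i$. The player then selects an optimal feasible point $y_i$ and implements a point $x_i\in X_i$ nearest to it. Bueno and Cotrina \cite{bueno} treated such games in Banach spaces. For locally convex spaces, Sultana and Valecha obtained the following result.

\begin{theorem}\cite[Theorem 4.1]{sv}\label{source}
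Let $I$ be any set. For $i\in I$ let $Y_i$ be a locally convex Hausdorff t.v.s. with a continuous semi-norm $p_i$, and let $X_i\subseteq Y_i$ be non-empty, convex and approximatively compact for $p_i$. Assume that
\begin{itemize}
\item[(a)] each payoff $u_i$ is upper semi-continuous, and quasi-concave in the player's own variable;
\item[(b)] each $F_i:X_{-i}\to2^{Y_i}$ is upper semi-continuous, with non-empty closed convex values and relatively compact range;
\item[(c)] each $u_i$ is feasible path transfer lower semi-continuous with respect to $F_i$.
\end{itemize}
Then the game has a best approximate solution.
\end{theorem}

Later work in finite dimensions covers unbounded closed strategy sets \cite{castellani,calderon}, pseudo-continuous payoffs \cite{calderon} and non-ordered preferences \cite{sv2}. The one-player case is Fan's best approximation theorem \cite{fan}. It was extended to approximatively compact sets in \cite{reich,sehgal,park}, and a version for the weak topology is given in \cite{nashine}. Hypotheses of this kind make the metric projection upper semi-continuous with compact values, so that a fixed point theorem such as Lassonde's \cite{lassonde} applies. They are restrictive: the unit ball of $C[0,1]$ is not approximatively compact. We know of no earlier result that says what a convex strategy set must satisfy for solutions to exist.

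We address this question with the notion of an $n$-proximinal set, $n=0,1,\dots,\infty$. These notions satisfy
\[
\text{approximatively compact}\Rightarrow\infty\text{-proximinal}\Rightarrow\dots\Rightarrow2\text{-proximinal}\Rightarrow1\text{-proximinal}\Rightarrow\text{proximinal},
\]
and no implication can be reversed. Theorem \ref{main} extends Theorem \ref{source} to games with two kinds of players. Those of the first kind have $\infty$-proximinal strategy sets. Those of the second kind need only $n$-proximinal sets, and they react to the state of the game through $n$ real parameters, such as prices. Both groups may be uncountable. Theorem \ref{converse} is the converse: in a separable Fr\'echet space, every convex set that is not $n$-proximinal occurs in such a game with $n+2$ players and no solution.

Admitting the first kind of player is a modest extension of the argument in \cite{sv}. The second kind needs a different method, because there may be no compact set containing a nearest point to each feasible point. We use cohomology, in the tradition of Eilenberg and Montgomery \cite{em}. For games without an aggregate we obtain exact conditions for several classes of sets (Corollary \ref{exact}), though not for all convex sets (Remark \ref{gap}).

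Section \ref{concept} defines the games and the new conditions. Section \ref{prelim} collects the tools and proves a fixed point result. Section \ref{existence} contains the existence theorem, Section \ref{necessity} the converse and the separating examples, and Section \ref{quopt} an application to quasi-optimization.

\section{Concept of Proximinality of Higher Order}\label{concept}

All topological spaces other than \'etal\'e spaces of sheaves are Hausdorff, all vector spaces are real, and $\N=\{1,2,\dots\}$. A \emph{Kakutani map} is an upper semi-continuous set-valued map with non-empty compact convex values. If $U$ is a non-empty convex subset of a locally convex t.v.s. $V$ with a continuous semi-norm $p$, we write
\[
Pr(v)=\{u\in U:\ p(v-u)=\inf_{u'\in U}p(v-u')\},\qquad v\in V.
\]
This map has convex, possibly empty, values, and its graph is closed in $V\times U$.

For each $i$ in a set $I$ of players, let $X_i$ be a non-empty convex subset of a locally convex t.v.s. $Y_i$ with a continuous semi-norm $p_i$, and let $Pr_i$ be the corresponding map. Put $X=\prod_iX_i$, $Y=\prod_iY_i$ and $W=X\times Y$. Player $i$ has a constraint map $F_i:W\to2^{Y_i}$ and a payoff $u_i:W\times Y_i\to\R$.

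\begin{definition}
A point $\tilde x\in X$ is a \emph{best approximate solution} of $GNEP(F_i,u_i)_{i\in I}$ if there is $\tilde y\in Y$ such that, with $\tilde w=(\tilde x,\tilde y)$, for every $i\in I$,
\begin{itemize}
\item[(a)] $\tilde x_i\in Pr_i(\tilde y_i)$;
\item[(b)] $\tilde y_i\in F_i(\tilde w)$ and $u_i(\tilde w,\tilde y_i)\ge u_i(\tilde w,z)$ for all $z\in F_i(\tilde w)$.
\end{itemize}
\end{definition}

We call the game \emph{standard} if $F_i$ and $u_i$ depend on $w=(x,y)$ only through the rivals' strategies $x_{-i}$. These are the games of \cite{sv}. If $F_i$ depends on $x$ and $u_i$ on $y_{-i}$, we recover the projected solutions of \cite{aussel}.

We say that the players in $J\subseteq I$ \emph{react to an $n$-dimensional aggregate} if there is a continuous map $a:W\to[0,1]^n$ such that
\[
F_i(w)=\hat F_i(a(w)),\qquad u_i(w,z)=\hat u_i(a(w),z)\qquad(i\in J),
\]
where $\hat F_i:[0,1]^n\to2^{Y_i}$ and $\hat u_i:[0,1]^n\times Y_i\to\R$. For such players, hypotheses on $F_i,u_i$ are understood as hypotheses on $\hat F_i,\hat u_i$. Their feasible sets may be infinite dimensional.

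Let $(A_\alpha)$ be a family of subsets of a topological space $U$, and let $\cU$ be an ultrafilter on the index set. ``Almost all $\alpha$'' means all $\alpha$ in some member of $\cU$. The \emph{Kuratowski limit} of the family is
\[
\Lim_\cU A_\alpha=\{u\in U:\ \text{every neighbourhood of $u$ meets $A_\alpha$ for almost all }\alpha\}.
\]
It is closed in $U$. It is convex if $U$ and all $A_\alpha$ are convex subsets of a t.v.s. For a collection $\cA$ of closed subsets of $U$, put $\cA^{(0)}=\cA$ and let $\cA^{(k+1)}$ consist of all Kuratowski limits of families in $\cA^{(k)}$. Constant families show that $\cA^{(k)}\subseteq\cA^{(k+1)}$. We say that $\cA$ \emph{has order $n$} if $\emptyset\notin\cA^{(n)}$. A closed valued map has order $n$ if the collection of its values does.

\begin{definition}
Let $K\subseteq V$ be compact and let $n\ge0$ be an integer. The set $U$ is \emph{$n$-proximinal on $K$} if $Pr:K\to2^U$ has order $n$. It is \emph{$\infty$-proximinal on $K$} if there is a Kakutani map $S:K\to2^U$ with $S(v)\subseteq Pr(v)$ for $v\in K$. We omit ``on $K$'' when the property holds for every compact $K$.
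\end{definition}

Thus $0$-proximinal means proximinal, that is, nearest points exist.

\begin{example}
The closed unit ball of any normed space is $\infty$-proximinal, since $v/\max\{1,\|v\|\}$ is a nearest point to $v$. So is an order interval $[b,c]$ in a normed lattice, with the nearest point $(v\vee b)\wedge c$. These sets need not be approximatively compact. For the unit ball of $C[0,1]$ and $v(t)=2t$, even the set $Pr(v)$ is not compact.
\end{example}

\begin{remark}
Conditions on iterated ultrafilter limits come from the theory of quotient maps. Lifting one limit defines bi-quotient maps \cite{michael}. Lifting chains of two limits characterizes effective descent maps \cite{rt}, and longer chains were studied by Clementino and Hofmann \cite{ch}. Our notion of order adapts this idea to set-valued maps.
\end{remark}

\section{Preliminaries}\label{prelim}

\subsection{Basic Notations and Definitions}

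Kakutani maps have closed graphs and send compact sets to compact sets, and arbitrary products of Kakutani maps are Kakutani maps \cite[Chapter 17]{ab}.

Let $F:Z\to2^V$. A function $f:Z\times V\to\R$ is \emph{feasible path transfer lower semi-continuous} (FPT l.s.c.) with respect to $F$ if, whenever $v\in F(z)$ and $\epsilon>0$, every $z'$ in some neighbourhood of $z$ admits $v'\in F(z')$ with $f(z',v')>f(z,v)-\epsilon$.

\begin{theorem}\cite[Theorem 1]{tian}\label{maximum}
Let $F:Z\to2^V$ be upper semi-continuous with non-empty compact values. Let $f$ be upper semi-continuous and FPT l.s.c. with respect to $F$. Then $z\mapsto\operatorname{argmax}_{F(z)}f(z,\cdot)$ is upper semi-continuous with non-empty compact values.
\end{theorem}

We use the following standard facts on the cohomology of sheaves of abelian groups. For the first three see \cite[Chapters II and IV]{bredon} and \cite{stacks}. None of them requires paracompactness.
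\begin{itemize}
\item[(C1)] (Proper base change.) Let $q:Z'\to Z$ be a closed continuous map with compact totally disconnected fibres. Then $q_*$ commutes with pull-back along any continuous map into $Z$, and $H^k(Z,q_*\cH)=H^k(Z',\cH)$ for every sheaf $\cH$.
\item[(C2)] (Leray.) If $j:Z'\to Z$ is continuous and $R^kj_*\cE=0$ for all $k\ge1$, then $H^*(Z,j_*\cE)=H^*(Z',\cE)$.
\item[(C3)] (Homotopy invariance.) Let $\pi:G\to Z$ be continuous, and let $h_t:E\to G$ be a homotopy with $\pi h_t$ independent of $t$. Then $h_0^*=h_1^*$ on $H^*(G,\pi^*\cF)$. In particular, with constant coefficients, a non-empty convex set has the cohomology of a point.
\item[(C4)] On a space with a base of contractible open sets, sheaf cohomology with constant coefficients is naturally isomorphic to singular cohomology \cite{sella}, \cite[Theorem 1.2]{petersen}.
\end{itemize}

\begin{lemma}\label{order}
The following hold for collections of closed sets.
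\begin{itemize}
\item[(i)] A compact set that meets every member of $\cA$ meets every member of every $\cA^{(k)}$. In that case $\cA$ has every order.
\item[(ii)] If each $\cA_i$ has order $n$, so does the collection of products $\prod_iA_i$ with $A_i\in\cA_i$. The index set is arbitrary.
\item[(iii)] Let $f$ be continuous and let $\cA$ have order $n$. If every member of $\cB$ contains $f(A)$ for some $A\in\cA$, then $\cB$ has order $n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $c_\alpha\in A_\alpha$ lie in the compact set, then $\lim_\cU c_\alpha\in\Lim_\cU A_\alpha$. Use induction on $k$.

(ii) A basic open set restricts only finitely many coordinates. Hence $\Lim_\cU\prod_iA_{i,\alpha}=\prod_i\Lim_\cU A_{i,\alpha}$ whenever all $A_{i,\alpha}$ are non-empty. By induction on $k\le n$, every $k$-fold limit is a product of members of the collections $\cA_i^{(k)}$, and so it is non-empty.

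(iii) If $f(A_\alpha)\subseteq B_\alpha$, then $f(\Lim_\cU A_\alpha)\subseteq\Lim_\cU B_\alpha$. So every member of $\cB^{(k)}$ contains the image of a member of $\cA^{(k)}$.
\end{proof}

\subsection{Results related to Best Approximation Theory}

The set $U$ is \emph{approximatively compact} if, for each $v\in V$, every net in $U$ that minimizes $p(v-\cdot)$ has a subnet converging in $U$. For convex $U$ this implies that $Pr$ is a Kakutani map (see \cite{reich} and \cite[Section 3.2]{sv}). So approximatively compact convex sets are $\infty$-proximinal.

\begin{lemma}\label{relations}
Let $K\subseteq V$ be compact.
\begin{itemize}
\item[(i)] If $U$ is $\infty$-proximinal on $K$, or if $Pr|_K$ is lower semi-continuous with non-empty values, then $U$ is $n$-proximinal on $K$ for every finite $n$.
\item[(ii)] Suppose that every $Pr(v)$ has at most one point. Then $U$ is $1$-proximinal on $K$ if and only if $Pr$ is a continuous function on $K$. In that case $U$ is $\infty$-proximinal on $K$.
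\item[(iii)] If $\dim V<\infty$ and $U$ is closed and $1$-proximinal on $K$, then $U$ is $\infty$-proximinal on $K$.
\end{itemize}
\end{lemma}

\begin{proof}
If $v_\alpha\in K$ and $v=\lim_\cU v_\alpha$, then $\Lim_\cU Pr(v_\alpha)\subseteq Pr(v)$, because the graph is closed.

(i) In the first case apply Lemma \ref{order}(i) to the compact set $S(K)$. In the second case the inclusion above is an equality, so taking limits produces no new sets.

(ii) For single valued $Pr$, the limit above is non-empty exactly when $Pr(v_\alpha)\to Pr(v)$ along $\cU$.

(iii) Let $B_m$ be the closed Euclidean ball of radius $m$ about $0$. If there were $v_m\in K$ with $Pr(v_m)\cap B_m=\emptyset$ for every $m$, the limit along a free ultrafilter would be empty. So for some $m$ the map $v\mapsto Pr(v)\cap B_m$ has non-empty values on $K$. Its graph is compact, so it is a Kakutani map.
\end{proof}

\subsection{A Fixed Point Result for Maps of Finite Order}

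The Vietoris--Begle theorem \cite{begle} concerns closed maps. The projection in the next lemma need not be closed, and the order takes the place of that assumption.

\begin{lemma}\label{vietoris}
Let $Z$ be a topological space and $U$ a convex subset of a locally convex t.v.s. Let $A:Z\to2^U$ have convex values, closed graph $G$ and order $n$, and let $\pi:G\to Z$ be the projection. Then for every sheaf $\cF$ on $Z$, the map
$\pi^*:H^k(Z,\cF)\to H^k(G,\pi^*\cF)$
is injective for $k\le n$ and bijective for $k<n$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $Z$ and $A$ at once. For $n=0$ the claim holds because $\pi$ is onto. Let $n\ge1$. If an ultrafilter $\cU$ on $Z$ converges to $z$, then $\emptyset\ne\Lim_\cU A\subseteq A(z)$, by the order assumption and the closedness of $G$.

\emph{Step 1: $\pi^*$ is bijective in degree $0$.}
A section of $\pi^*\cF$ is a continuous map $s$ from $G$ to the \'etal\'e space of $\cF$ with $s(z,u)\in\cF_z$. Since $A(z)$ is non-empty and connected, $s=\sigma\pi$ for a unique function $\sigma$. We must show that $\sigma$ is continuous. Let $\cU\to z$, choose $u\in\Lim_\cU A$, and let $N$ be a neighbourhood of $\sigma(z)$. There are neighbourhoods $O$ of $z$ and $O'$ of $u$ with $s(G\cap(O\times O'))\subseteq N$. Almost all $z'$ lie in $O$ and satisfy $A(z')\cap O'\ne\emptyset$. For these, $\sigma(z')\in N$.

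\emph{Step 2: auxiliary spaces.}
Let $D$ be $Z$ with the discrete topology. Let $\beta D$ be its space of ultrafilters, with basic clopen sets $[E]=\{\cU:E\in\cU\}$. The set
\[
Z_1=\{(\cU,z)\in\beta D\times Z:\ \cU\to z\}
\]
is closed in $\beta D\times Z$. So the projection $q:Z_1\to Z$ and all its pull-backs satisfy the hypothesis of (C1). Let $\delta:D\to Z_1$ send $z$ to the pair formed by the principal ultrafilter at $z$ and $z$ itself. Define sheaves on $Z_1$ and on $Z$ by
\[
\cH(O)=\prod_{z\in\delta^{-1}(O)}\cF_z,\qquad\cG=q_*\cH.
\]
Then $\cG$ is Godement's sheaf of discontinuous sections. It is flabby and contains $\cF$. We also write $\cH$ for the pull-back of $\cH$ to any space over $Z_1$.

Put $A_1(\cU,z)=\Lim_\cU A$. This map has convex values and order $n-1$. Its graph $G_1$ is closed. Indeed, if $u\notin A_1(\cU,z)$, then $E=\{z':A(z')\cap O'=\emptyset\}$ belongs to $\cU$ for some open $O'\ni u$, and the values of $A_1$ on $Z_1\cap([E]\times Z)$ miss $O'$. Finally, $G_1$ is contained in the graph $G_2=Z_1\times_ZG$ of $A\circ q$.

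\emph{Step 3: $H^k(G_1,\cH)=0$ for $k\ge1$.}
Let $G_0$ be the topological sum of the sets $A(z)$, $z\in D$. Let $\cE$ be the sheaf on $G_0$ that is constant with value $\cF_z$ on $A(z)$. Since $A_1(\delta z)=A(z)$, the formula $j(z,u)=(\delta z,u)$ defines a continuous map $j:G_0\to G_1$.

Call an open box $O\times O'\subseteq Z_1\times U$ \emph{good} if $O'$ is convex and meets $A(z)$ for every $z\in\delta^{-1}(O)$. Every point $((\cU,z),u)$ of $G_1$ has arbitrarily small good neighbourhoods. Indeed, given a box around it with $O'$ convex, the set $E=\{z':A(z')\cap O'\ne\emptyset\}$ belongs to $\cU$, and we may replace $O$ by $O\cap([E]\times Z)$.

The preimage under $j$ of a good box is the topological sum of the non-empty convex sets $A(z)\cap O'$, $z\in\delta^{-1}(O)$. Its cohomology with coefficients in $\cE$ is $\cH(O)$ in degree $0$ and vanishes in higher degrees. Passing to stalks, we see that $R^kj_*\cE=0$ for $k\ge1$ and that the natural map $\cH\to j_*\cE$ of sheaves on $G_1$ is an isomorphism. By (C2) and (C3), $H^k(G_1,\cH)=H^k(G_0,\cE)=0$ for $k\ge1$.

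\emph{Step 4: $H^k(G,\pi^*\cG)=0$ for $1\le k\le n-1$.}
By (C1) this group equals $H^k(G_2,\cH)$. Consider
\[
G_3=\{(\zeta,u,u'):(\zeta,u)\in G_2,\ u'\in A_1(\zeta)\},\qquad h_t(\zeta,u,u')=(\zeta,(1-t)u+tu')\in G_2.
\]
The space $G_3$ is the graph of the map $(\zeta,u)\mapsto A_1(\zeta)$ on $G_2$. This map has convex values, closed graph and order $n-1$, and $h_0$ is the projection of its graph. By the induction hypothesis, $h_0^*$ is injective on $H^k(G_2,\cH)$. But $h_0^*=h_1^*$ by (C3), and $h_1^*=0$ by Step 3, because $h_1$ takes its values in $G_1$. So the group is zero.

\emph{Step 5: conclusion.}
Let $1\le k\le n$, and suppose that $\pi^*$ is bijective in degree $k-1$ for all sheaves. Since $\cG$ is flabby, $H^k(Z,\cF)$ is the cokernel of $H^{k-1}(Z,\cG)\to H^{k-1}(Z,\cG/\cF)$. Comparing with the long exact sequence on $G$, we find that $\pi^*$ maps $H^k(Z,\cF)$ isomorphically onto the kernel of $H^k(G,\pi^*\cF)\to H^k(G,\pi^*\cG)$. So $\pi^*$ is injective in degree $k$, and by Step 4 it is bijective if $k<n$. Induction on $k$, starting from Step 1, completes the proof.
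\end{proof}

The next result plays the role that Lassonde's theorem plays in \cite{sv}. The range of $P$ need not be relatively compact.

\begin{theorem}\label{fixed}
Let $U,U'$ be non-empty convex subsets, and $K,K'$ compact subsets, of locally convex t.v.s. Let $a:U\times U'\to[0,1]^n$ be continuous, and let
\[
N:[0,1]^n\to2^K,\qquad M:U\times U'\to2^{K'},\qquad S:K'\to2^{U'}
\]
be Kakutani maps. Let $P:K\to2^U$ have convex values, closed graph and order $n$. Then there are points $u,u',v,v'$ with
\begin{equation}\label{system}
v\in N(a(u,u')),\qquad u\in P(v),\qquad v'\in M(u,u'),\qquad u'\in S(v').
\end{equation}
\end{theorem}

\begin{proof}
Let $\T=\R/2\mathbb Z$. For each $m$ let $\iota:[0,1]^m\to\T^m$ be the natural map, and let $\theta:\T^m\to[0,1]^m$ be the coordinatewise distance to $0$. Then $\theta\iota$ is the identity. Call a continuous map into $\T^m$ \emph{essential} if it induces a non-zero map on $H^m(\,\cdot\,,\mathbb Z/2)$.

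The set $C=S(K')$ is compact. Let $B$ be the set of all $(s,u)\in\T^n\times U$ for which some $(v',u')\in K'\times C$ satisfies
\[
v'\in M(u,u'),\qquad u'\in S(v'),\qquad s=\iota(a(u,u')).
\]
It is closed, being the projection of a closed set along a compact factor. Let $\Theta$ be its complement, and suppose that \eqref{system} has no solution.

\emph{Step 1: an essential polyhedron in $\Theta$.}
Put
\[
Z=\{(s,v):s\in\T^n,\ v\in N(\theta s)\},\qquad G=\{(s,v,u):(s,v)\in Z,\ u\in P(v)\}.
\]
The map $N$ has every order by Lemma \ref{order}(i). So Lemma \ref{vietoris}, applied to $Z\to\T^n$ and to $G\to Z$, shows that $G\to\T^n$ is essential. If $(s,v,u)\in G$, then $(s,u)\in\Theta$, since otherwise we would have a solution of \eqref{system}. Hence the projection $\Theta\to\T^n$ is essential.

The open set $\Theta$ has a base of contractible open sets. By (C4) and the universal coefficient theorem, the pull-back of the generator of $H^n(\T^n,\mathbb Z/2)$ is non-zero on some singular cycle of $\Theta$. Every singular cycle comes from a compact polyhedron. Thus there are a compact polyhedron $\Lambda$ and a continuous map $(\tau,\xi):\Lambda\to\Theta$ with $\tau:\Lambda\to\T^n$ essential.

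\emph{Step 2: this polyhedron meets $B$.}
Let $O$ be an open convex symmetric neighbourhood of $0$ in the space containing $U'$. Cover $C$ by sets $c_1+O,\dots,c_d+O$ with $c_l\in C$, and let $\phi=(\phi_1,\dots,\phi_d):C\to[0,1]^d$ be a subordinate partition of unity. Let $\rho:[0,1]^d\to U'$ be a retraction onto the standard simplex followed by the map $t\mapsto\sum_lt_lc_l$. Then $\rho\phi(c)-c\in O$ for $c\in C$. Consider
\[
\Omega=\{(\lambda,e,v',u')\in\Lambda\times\T^d\times K'\times C:\ v'\in M(\xi(\lambda),\rho\theta(e)),\ u'\in S(v')\}
\]
and the maps $f,g:\Omega\to\T^{n+d}$ given by
\[
f=(\tau(\lambda),e),\qquad g=\iota\big(a(\xi(\lambda),u'),\phi(u')\big).
\]
The map $\tau\times\mathrm{id}$ on $\Lambda\times\T^d$ is essential by the K\"unneth formula. The maps $M$ and $S$ have every order, so two applications of Lemma \ref{vietoris} show that $f$ is essential. Since $g$ factors through a cube, $f-g$ is homotopic to $f$ and is also essential. As $H^{n+d}(\T^{n+d}\setminus\{0\},\mathbb Z/2)=0$, the map $f-g$ vanishes somewhere. This gives $(\lambda_O,v'_O,u'_O)\in\Lambda\times K'\times C$ and $u''_O=\rho\phi(u'_O)\in U'\cap(u'_O+O)$ with
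\[
\tau(\lambda_O)=\iota\big(a(\xi(\lambda_O),u'_O)\big),\qquad v'_O\in M(\xi(\lambda_O),u''_O),\qquad u'_O\in S(v'_O).
\]
As $O$ shrinks, a subnet of $(\lambda_O,v'_O,u'_O)$ converges to some $(\lambda,v',u')$, and $u''_O\to u'$ along it. The graphs of $M$ and $S$ are closed, so $(\tau(\lambda),\xi(\lambda))\in B$. This contradicts Step 1.
\end{proof}

\section{Main results}

\subsection{Existence of Best Approximate Solutions for GNEP}\label{existence}

\begin{theorem}\label{main}
Let $I$ be any set, $J\subseteq I$, and $n\ge0$ an integer. For $i\in I$ let $X_i$ be a non-empty convex subset of a locally convex t.v.s. $Y_i$ with a continuous semi-norm $p_i$. Suppose that the players in $J$ react to an $n$-dimensional aggregate, and that for every $i\in I$,
\begin{itemize}
\item[(a)] $u_i$ is upper semi-continuous, and quasi-concave in its last variable;
\item[(b)] $F_i$ is upper semi-continuous, and its values are non-empty closed convex subsets of a compact set $K_i\subseteq Y_i$;
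\item[(c)] $u_i$ is FPT l.s.c. with respect to $F_i$;
\item[(d)] $X_i$ is $n$-proximinal on $K_i$ if $i\in J$, and $\infty$-proximinal on $K_i$ if $i\notin J$.
\end{itemize}
Then $GNEP(F_i,u_i)_{i\in I}$ has a best approximate solution.
\end{theorem}

\begin{proof}
Consider the best reply maps
\[
M_i(w)=\operatorname*{argmax}_{F_i(w)}u_i(w,\cdot)\quad(i\notin J),\qquad N_i(t)=\operatorname*{argmax}_{\hat F_i(t)}\hat u_i(t,\cdot)\quad(i\in J).
\]
Their values are convex by (a) and (b). By Theorem \ref{maximum} they are Kakutani maps with values in $K_i$. For $i\notin J$ let $S_i$ be a Kakutani map on $K_i$ with $S_i\subseteq Pr_i$. Put
\[
U=\prod_{i\in J}(X_i\times Y_i),\quad U'=\prod_{i\notin J}(X_i\times Y_i),\quad K=\prod_{i\in J}K_i,\quad K'=\prod_{i\notin J}K_i,
\]
where an empty product is a point. We identify $U\times U'$ with $W$. Let $N=\prod_{i\in J}N_i$, $M=\prod_{i\notin J}M_i$ and
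\[
P(v)=\prod_{i\in J}\big(Pr_i(v_i)\times\{v_i\}\big),\qquad S(v')=\prod_{i\notin J}\big(S_i(v'_i)\times\{v'_i\}\big).
\]
Then $N$, $M$ and $S$ are Kakutani maps. The map $P$ has convex values and closed graph, and it has order $n$ by (d) and Lemma \ref{order}(i),(ii).

Theorem \ref{fixed} gives a solution of \eqref{system}. Write $(u,u')=\tilde w=(\tilde x,\tilde y)$. The relations $u\in P(v)$ and $u'\in S(v')$ give $\tilde y=(v,v')$ and $\tilde x_i\in Pr_i(\tilde y_i)$ for all $i$. The other two relations say that each $\tilde y_i$ maximizes $u_i(\tilde w,\cdot)$ on $F_i(\tilde w)$.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] Theorem \ref{source} is the case of a standard game with $J=\emptyset$ and approximatively compact strategy sets.
\item[(ii)] Hypotheses (a)--(c) serve only to make the best replies Kakutani maps with values in $K_i$. Any other hypotheses with this effect may be used, such as the pseudo-continuity assumptions of \cite{calderon}.
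\item[(iii)] By Lemma \ref{relations}(i), a player in $J$ satisfies (d) whenever $Pr_i$ is lower semi-continuous with non-empty values. The completeness and metrizability required by Michael's selection theorem are not needed.
\end{itemize}
\end{remark}

The aggregate can also come from the geometry of the strategy sets. We say that $Pr:V\to2^U$ is \emph{determined in dimension $r$ on $K$} if there are a continuous linear map $L:V\to V$ of rank $r$ and a continuous map $b:V\to V$ with
\[
U+b(v)\subseteq U\quad(v\in V),\qquad b(v)+Pr(Lv)\subseteq Pr(v)\quad(v\in K).
\]
This holds in each of the following cases.
\begin{itemize}
\item $K$ lies in an $r$-dimensional subspace. Take for $L$ a projection onto it, and $b=0$.
\item $\ker p$ has codimension $r$. Take for $L$ a projection along $\ker p$, and $b=0$. Every continuous semi-norm for a weak topology is of this kind.
\item $U+V_0=U$ for a closed subspace $V_0$ of codimension $r$. Take for $L$ a projection along $V_0$, and $b(v)=v-Lv$.
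\end{itemize}

\begin{corollary}\label{finite}
Consider a game satisfying (a)--(c), with no aggregate assumed, and let $J\subseteq I$ be finite. For $i\notin J$ let $X_i$ be $\infty$-proximinal on $K_i$. For $i\in J$ let $Pr_i$ be determined in dimension $r_i$ on $K_i$, and let $X_i$ be $n$-proximinal, where $n=\sum_{j\in J}r_j$. Then the game has a best approximate solution.
\end{corollary}

\begin{proof}
Let $M_i$ $(i\in I)$ be the best reply maps and $S_i$ $(i\notin J)$ the selections, as above. Put
\[
U=\prod_{i\in J}X_i,\qquad U'=\Big(\prod_{i\notin J}X_i\Big)\times Y,\qquad K'=\prod_{i\in I}K_i,\qquad S(y)=\Big(\prod_{i\notin J}S_i(y_i)\Big)\times\{y\}.
\]
To $(\xi,x',y)\in U\times U'$ associate $w=(x,y)\in W$, where $x_i=\xi_i+b_i(y_i)$ for $i\in J$ and $x_i=x'_i$ otherwise. Set $M(\xi,x',y)=\prod_{i\in I}M_i(w)$.

The map $Ly=(L_iy_i)_{i\in J}$ has an $n$-dimensional range. In this range choose a parallelotope $K\supseteq L(K')$, identified with $[0,1]^n$, and a retraction $\kappa$ onto $K$. Put $a(\xi,x',y)=\kappa(Ly)$, $N(v)=\{v\}$ and $P(v)=\prod_{i\in J}Pr_i(v_i)$. By Lemma \ref{order}(ii), Theorem \ref{fixed} applies. At the resulting point we have $y\in\prod_iM_i(w)\subseteq K'$, and $x_i\in Pr_i(y_i)$ for $i\notin J$. Moreover $v=\kappa(Ly)=Ly$. So for $i\in J$ we get $x_i\in b_i(y_i)+Pr_i(L_iy_i)\subseteq Pr_i(y_i)$.
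\end{proof}

\subsection{Necessity of the Proximinality Conditions}\label{necessity}

We say that player $i$ \emph{uses} $U$ if $(X_i,Y_i,p_i)=(U,V,p)$.

\begin{theorem}\label{converse}
Let $U$ be a non-empty convex subset of a separable Fr\'echet space $V$ with a continuous semi-norm $p$, and let $n\ge0$ be an integer. The following are equivalent.
\begin{itemize}
\item[(i)] $U$ is $n$-proximinal.
\item[(ii)] A game satisfying (a)--(c) has a best approximate solution whenever the players in some set $J$ use $U$ and react to an $n$-dimensional aggregate, and all other players have $\infty$-proximinal strategy sets.
\item[(iii)] Every standard game of the following form has a best approximate solution. The payoffs are zero and (b) holds. Player $0$ has the strategy set $[0,1]^n$ in Euclidean $\R^n$. The other players $1,\dots,n+1$ use $U$, and their constraint maps depend only on $x_0$.
\end{itemize}
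\end{theorem}

\begin{proof}
Theorem \ref{main} gives (i)$\Rightarrow$(ii), and taking $a(w)=x_0$ gives (ii)$\Rightarrow$(iii). Suppose that (i) fails. If $n=0$, some $Pr(v)$ is empty, and the constant constraint $\{v\}$ violates (iii). So let $n\ge1$ and $\emptyset\in\cA^{(n)}$, where $\cA=\{Pr(v):v\in K\}$ and $K$ is compact. Passing to the closed convex hull, which is compact, we may assume that $K$ is convex.

\emph{Step 1: a tree of test functions.}
For $0\le k\le n$ and $s\in\N^k$ we construct a closed subset $C_s$ of $U$ and a set $A_s\in\cA^{(n-k)}$ with $A_s\cap C_s=\emptyset$. For the empty sequence take $C_s=U$ and $A_s=\emptyset$.

Let $s\in\N^k$ with $k<n$, and write $A_s=\Lim_\cU B_\alpha$ with $B_\alpha\in\cA^{(n-k-1)}$. Each point of $C_s$ has an open neighbourhood that misses $B_\alpha$ for almost all $\alpha$. As $U$ is separable and metrizable, $C_s$ is covered by a sequence $O_1,O_2,\dots$ of open sets with this property. Take a locally finite partition of unity $(\phi_l)_{l\ge0}$ on $U$ subordinate to $O_0=U\setminus C_s,O_1,O_2,\dots$, and put $r_s=\sum_ll\phi_l$. The function $r_s\ge0$ is continuous, and for $m\in\N$,
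\[
C_{(s,m)}:=C_s\cap\{r_s\le m\}\subseteq O_1\cup\dots\cup O_m.
\]
Let $A_{(s,m)}$ be one of the sets $B_\alpha$ that miss $O_1\cup\dots\cup O_m$.

For $s\in\N^n$ we have $A_s=Pr(v_s)$ for some $v_s\in K$. Thus
\begin{equation}\label{miss}
\text{no $u\in Pr(v_s)$ satisfies $r_{(s_1,\dots,s_{k-1})}(u)\le s_k$ for all $k=1,\dots,n$.}
\end{equation}

\emph{Step 2: the aggregate.}
For $x=(x_1,\dots,x_{n+1})\in U^{n+1}$ and $k=1,\dots,n$, define recursively
\[
\mu_k(x)=\max_{1\le j\le n+1}\ \sum_{s\in\N^{k-1}}r_s(x_j)\prod_{l<k}\big(\mu_l(x)+3-s_l\big)^+.
\]
The sums are locally finite, so $\mu=(\mu_1,\dots,\mu_n):U^{n+1}\to[0,\infty)^n$ is continuous. For every $j$ and every $s\in\N^{k-1}$,
\begin{equation}\label{bound}
r_s(x_j)\le\mu_k(x)\quad\text{if}\quad s_l\le\mu_l(x)+2\ \text{ for all }l<k.
\end{equation}

\emph{Step 3: the reactions.}
We use the classical covering by $n+1$ shifted families of cubes (see \cite{ostrand}). Let $\epsilon=1/(2n+2)$ and
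\[
R_j=\Big\{t\ge0:\ \dist\Big(t,\mathbb Z+\frac j{n+1}\Big)\ge\epsilon\Big\},\qquad j=1,\dots,n+1.
\]
Each $t\ge0$ lies outside $R_j$ for at most one $j$. So the $n+1$ sets $R_j^n$ cover $[0,\infty)^n$. The components of $R_j^n$ are closed boxes $Q$ with sides shorter than $1$, at mutual distance at least $2\epsilon$ in the maximum norm. For such a box define $s(Q)\in\N^n$ by $s_k(Q)=\lfloor\max_{m\in Q}m_k\rfloor+1$. Then
\begin{equation}\label{box}
m_k\le s_k(Q)\le m_k+2\qquad(m\in Q,\ 1\le k\le n).
\end{equation}
Fix $v_*\in K$ and put
\[
g_j(m)=v_*+\sum_Q\big(1-\dist_\infty(m,Q)/\epsilon\big)^+(v_{s(Q)}-v_*),
\]
where $Q$ runs over the components of $R_j^n$. The sum is locally finite, and at most one term is non-zero at each point. So $g_j:[0,\infty)^n\to K$ is continuous, and it equals $v_{s(Q)}$ on $Q$.

\emph{Step 4: the game.}
Let $\chi:[0,\infty)^n\to[0,1)^n$ be the homeomorphism $\chi(m)=(m_k/(1+m_k))_k$. Define
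\[
F_0(x)=\{\chi(\mu(x))\},\qquad
F_j(x_0)=\begin{cases}\{g_j(\chi^{-1}(x_0))\}&\text{if }x_0\in[0,1)^n,\\ K&\text{otherwise.}\end{cases}
\]
These maps satisfy (b). Suppose that $(x_0,x)$ is a best approximate solution, with associated points $y_0,\dots,y_{n+1}$. Since $y_0=\chi(\mu(x))$ lies in $[0,1]^n$, we have $x_0=y_0$. Hence $y_j=g_j(\mu(x))$ for $j\ge1$.

Choose $j$ and a component $Q$ of $R_j^n$ with $\mu(x)\in Q$, and let $s=s(Q)$. Then $x_j\in Pr(v_s)$. By \eqref{bound} and \eqref{box}, $r_{(s_1,\dots,s_{k-1})}(x_j)\le\mu_k(x)\le s_k$ for all $k$. This contradicts \eqref{miss}, so (iii) fails.
\end{proof}

For several classes of sets we can now say exactly when $U$ may replace approximatively compact sets in Theorem \ref{source}. By a \emph{$U$-game} we mean a game satisfying (a)--(c) in which every player either uses $U$ or has an approximatively compact strategy set. No aggregate is assumed.

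\begin{corollary}\label{exact}
Let $U$, $V$ and $p$ be as in Theorem \ref{converse}.
\begin{itemize}
\item[(i)] Suppose that nearest points are unique when they exist, as is the case when $p$ is a strictly convex norm. Then every $U$-game has a best approximate solution if and only if $Pr$ is a continuous function on $V$.
\item[(ii)] Suppose that $\dim V<\infty$ and $U$ is closed. Then every $U$-game has a best approximate solution if and only if $U$ is $1$-proximinal.
\item[(iii)] Suppose that $\ker p$ has finite codimension, or that $U+V_0=U$ for a closed subspace $V_0$ of finite codimension. Then every $U$-game in which only finitely many players use $U$ has a best approximate solution if and only if $U$ is $n$-proximinal for every finite $n$.
\end{itemize}
The same statements hold if only standard games are considered.
\end{corollary}

\begin{proof}
The games in Theorem \ref{converse}(iii) are standard $U$-games with finitely many players. This gives necessity in all three cases. In (i) we also use Lemma \ref{relations}(ii) and the fact that a function on a metrizable space is continuous if it is continuous on compact sets. Sufficiency in (i) and (ii) follows from Lemma \ref{relations} and Theorem \ref{main} with $J=\emptyset$. In (iii) it follows from Corollary \ref{finite}.
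\end{proof}

Brown \cite{brown} found a discontinuous metric projection onto a subspace of codimension two in a rotund reflexive space. Subspaces of codimension two also separate all our conditions.

\begin{theorem}\label{strict}
For each integer $n\ge0$ there are an equivalent norm on $\ell_2$ and a closed subspace of codimension two that is $n$-proximinal but not $(n+1)$-proximinal. There is also such a subspace that is $n$-proximinal for every finite $n$ and for which, for some compact set $K$, no compact set meets all the sets $Pr(v)$, $v\in K$. This last subspace is not $\infty$-proximinal.
\end{theorem}

\begin{proof}
\emph{Step 1: maps of prescribed order.}
Call $A:T\to2^H$ a \emph{model} if $T$ is a non-empty countable compact metrizable space, $H$ is a separable Hilbert space, the values of $A$ are convex subsets of the closed unit ball $B_H$, and the graph of $A$ is compact for the weak topology of $H$. We write $\cA$ for the collection of values, and take Kuratowski limits in the norm topology.

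Given models $A_k:T_k\to2^{H_k}$, $k\in\N$, let $T$ be the one-point compactification of the topological sum of the $T_k$. Let $H=\ell_2\oplus\bigoplus_kH_k$, and let $(e_k)$ be the unit vectors of $\ell_2$. Put
\[
c_k(B)=\conv\big(k^{-1}B\cup\{e_k\}\big),\qquad A(t)=c_k(A_k(t))\quad(t\in T_k),\qquad A(\infty)=\{0\}.
\]
Points of $c_k(B_{H_k})$ tend weakly to $0$ as $k\to\infty$, so $A$ is a model. We denote it by $\Sigma(A_1,A_2,\dots)$.

For convex sets $B_\alpha\subseteq B_{H_k}$ we have
\begin{equation}\label{cone}
\Lim_\cU c_k(B_\alpha)=c_k(\Lim_\cU B_\alpha).
\end{equation}
The inclusion $\supseteq$ is clear. A point of the left side other than $e_k$ has the form $h+\lambda e_k$ with $h\in H_k$ and $0\le\lambda<1$. The map $h+\lambda e_k\mapsto kh/(1-\lambda)$ is continuous there, and it sends $c_k(B_\alpha)\setminus\{e_k\}$ into $B_\alpha$. This gives $\subseteq$. We draw two conclusions.

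First, \emph{if $A_k$ does not have order $n$, then $\{e_k\}=c_k(\emptyset)\in\cA^{(n)}$.} This follows by iterating \eqref{cone}. If it happens for all $k$, then $\emptyset\in\cA^{(n+1)}$, since $(e_k)$ has no norm cluster point.

Second, \emph{$A$ has order $0$, and it has order $n\ge1$ if all but finitely many $A_k$ have order $n-1$.} It suffices to show, for $j\le n$, that each member of $\cA^{(j)}$ contains $0$ or equals $c_k(B)$ for some $k$ and some $B\in\cA_k^{(j)}$. This is clear for $j=0$. Assume it for some $j<n$, and take the limit of a family in $\cA^{(j)}$. If almost all its members contain $0$, so does the limit. Otherwise almost all have the form $c_{k_\alpha}(B_\alpha)$. If $k_\alpha$ is constant for almost all $\alpha$, apply \eqref{cone}. If not, then $k_\alpha\to\infty$ along $\cU$ and almost all $B_\alpha$ are non-empty. Then $c_{k_\alpha}(B_\alpha)$ contains a point of norm at most $1/k_\alpha$, and the limit contains $0$.

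Let $A^{-1}$ be the model on one point with empty value, and put $A^n=\Sigma(A^{n-1},A^{n-1},\dots)$ for $n\ge0$. By induction, $A^n$ has order $n$ but not order $n+1$. The model $A^\omega=\Sigma(A^1,A^2,\dots)$ has every finite order, and each $\{e_k\}$ is an iterated limit of its values. By Lemma \ref{order}(i), no norm compact set meets all the values of $A^\omega$.

\emph{Step 2: realization as a metric projection.}
Let $A:T\to2^H$ be $A^n$ with $n\ge0$, or $A^\omega$. Embed $T$ in an open half of the Euclidean unit circle. In $V=\R^2\times H$ consider the weakly compact set
\[
\Gamma=\{\pm(t,h):t\in T,\ h\in A(t)\}\cup(\{0\}\times B_H).
\]
Since $T$ spans $\R^2$, the closed convex hull $\Delta$ of $\Gamma$ is the unit ball of an equivalent norm $p$. Let $U=\{0\}\times H$. The projection of $\Delta$ to $\R^2$ is $\conv(T\cup-T)$. If $\nu$ is the norm with this unit ball, the distance from $(z,h)$ to $U$ is therefore $\nu(z)$.

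For $t\in T$, the section $\Delta\cap(\{t\}\times H)$ is the face of $\Delta$ on which $(z,h)\mapsto\langle t,z\rangle$ attains its maximum $1$. By Milman's theorem its extreme points lie in $\Gamma$, hence in $\{t\}\times A(t)$. By the Krein--Milman theorem the section equals $\{t\}\times A(t)$. Therefore
\[
Pr(t,0)=\{0\}\times(-A(t))\qquad(t\in T).
\]
With $K=T\times\{0\}$, Step 1 now gives all the negative assertions.

Every boundary point of $\conv(T\cup-T)$ is a convex combination of two points of $T\cup-T$. So every $z\in\R^2$ can be written as $\gamma_1t_1+\gamma_2t_2$ with $t_1,t_2\in T$ and $|\gamma_1|+|\gamma_2|=\nu(z)$. The triangle inequality then gives
\[
Pr(z,h)\supseteq\{0\}\times\big(h-\gamma_1A(t_1)-\gamma_2A(t_2)\big).
\]
The right side is the image of $\{(h,\gamma_1,\gamma_2)\}\times A(t_1)\times A(t_2)$ under a fixed continuous map. When $(z,h)$ stays in a compact set, so does $(h,\gamma_1,\gamma_2)$. By Lemma \ref{order}, $U$ is $m$-proximinal whenever $A$ has order $m$.
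\end{proof}

\begin{remark}
Take $n=0$ in Theorem \ref{strict} and apply Theorem \ref{converse} with $n=1$. We get a standard three-player game satisfying (a)--(c) that has no solution, although its strategy sets are closed convex subsets of reflexive spaces. So the existence result of \cite{sv} for uniformly convex spaces does not extend to reflexive spaces. In the other direction, let $U$ be the last subspace of Theorem \ref{strict}. By Corollary \ref{exact}(iii), every $U$-game with finitely many players has a solution. Yet $Pr$ has no upper semi-continuous selection with non-empty compact values.
\end{remark}

\begin{remark}\label{gap}
Let $U$ be an arbitrary convex set in a separable Fr\'echet space. For the solvability of all $U$-games we have shown that $\infty$-proximinality is sufficient and that $n$-proximinality for every finite $n$ is necessary. We do not have an exact condition in this generality.

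The aggregate cannot simply be omitted from Theorem \ref{main}, even if (d) holds for every finite $n$. Let $Q=\prod_k[0,1/k]\subseteq\ell_2$. Let $D_1$ and $D_2$ consist of the points of $Q$ whose $k$-th coordinate is eventually $0$ and eventually $1/k$, respectively. These sets are disjoint, convex and dense in $Q$. Put $A(z)=D_2$ for $z\in D_1$ and $A(z)=D_1$ otherwise. Then $A$ is lower semi-continuous and $z\notin A(z)$ for all $z$. Let $\eta$ embed $Q$ in the unit sphere of $\ell_2$, and put
\[
V=\ell_2\times\ell_2,\qquad p(s,z)=\|s\|,\qquad U=\conv\{(\eta(z),z'):z\in Q,\ z'\in A(z)\}.
\]
By strict convexity, $Pr(\eta(z),0)=\{\eta(z)\}\times A(z)$. So by Lemma \ref{relations}(i), $U$ is $n$-proximinal on $\eta(Q)\times\{0\}$ for every finite $n$. The one-player game with zero payoff and the constraint $\{(\eta(z),0)\}$ at $x=(s,z)$ has no solution, since a solution would satisfy $z\in A(z)$.
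\end{remark}

\subsection{Existence of Best Approximate Solutions for Quasi-Optimization Problems}\label{quopt}

Let $f:V\to\R$ and $F:U\to2^V$. Following \cite{sv}, a point $\bar u\in U$ is a best approximate solution of the quasi-optimization problem $QuOp(F,f)$ if $\bar u\in Pr(\bar v)$ for some maximizer $\bar v$ of $f$ on $F(\bar u)$. Existence is proved there for approximatively compact $U$.

\begin{corollary}
Let $U$ be a non-empty convex subset of a locally convex t.v.s. $V$ with a continuous semi-norm. Let $f$ be continuous and quasi-concave. Let $F$ be continuous, with non-empty closed convex values contained in a compact set $K$. Suppose that either
\begin{itemize}
\item[(i)] $U$ is $\infty$-proximinal on $K$; or
\item[(ii)] for some $r$, $Pr$ is determined in dimension $r$ on $K$ and $U$ is $r$-proximinal.
\end{itemize}
Then $QuOp(F,f)$ has a best approximate solution.
\end{corollary}

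\begin{proof}
Since $f$ and $F$ are lower semi-continuous, $f$ is FPT l.s.c. with respect to $F$. So the one-player game with payoff $f$ and constraint map $F$ satisfies (a)--(c). Apply Theorem \ref{main} in case (i) and Corollary \ref{finite} in case (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ab} C.D. Aliprantis and K.C. Border, \textit{Infinite Dimensional Analysis}, 3rd ed., Springer, Berlin, 2006.

\bibitem{aussel} D. Aussel, A. Sultana and V. Vetrivel, On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems, \textit{J. Optim. Theory Appl.} 170 (2016) 818--837.

\bibitem{begle} E.G. Begle, The Vietoris mapping theorem for bicompact spaces, \textit{Ann. of Math.} 51 (1950) 534--543.

\bibitem{bredon} G.E. Bredon, \textit{Sheaf Theory}, 2nd ed., Springer, New York, 1997.

\bibitem{brown} A.L. Brown, A rotund reflexive space having a subspace of codimension two with a discontinuous metric projection, \textit{Michigan Math. J.} 21 (1974) 145--151.

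\bibitem{bueno} O. Bueno and J. Cotrina, Existence of projected solutions for generalized Nash equilibrium problems, \textit{J. Optim. Theory Appl.} 191 (2021) 344--362.

\bibitem{calderon} C. Calder\'on and J. Cotrina, Remarks on projected solutions for generalized Nash games, arXiv:2307.13171 (2023).

\bibitem{castellani} M. Castellani, M. Giuli and S. Latini, Projected solutions for finite-dimensional quasiequilibrium problems, \textit{Comput. Manag. Sci.} 20 (2023).

\bibitem{ch} M.M. Clementino and D. Hofmann, Triquotient maps via ultrafilter convergence, \textit{Proc. Amer. Math. Soc.} 130 (2002) 3423--3431.

\bibitem{debreu} G. Debreu, A social equilibrium existence theorem, \textit{Proc. Nat. Acad. Sci.} 38 (1952) 886--893.

\bibitem{em} S. Eilenberg and D. Montgomery, Fixed point theorems for multi-valued transformations, \textit{Amer. J. Math.} 68 (1946) 214--222.

\bibitem{fan} K. Fan, Extensions of two fixed point theorems of F.E. Browder, \textit{Math. Z.} 112 (1969) 234--240.

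\bibitem{lassonde} M. Lassonde, Fixed points for Kakutani factorizable multifunctions, \textit{J. Math. Anal. Appl.} 152 (1990) 46--60.

\bibitem{michael} E. Michael, Bi-quotient maps and Cartesian products of quotient maps, \textit{Ann. Inst. Fourier} 18 (1968) 287--302.

\bibitem{nash} J. Nash, Equilibrium points in $n$-person games, \textit{Proc. Nat. Acad. Sci.} 36 (1950) 48--49.

\bibitem{nashine} H.K. Nashine and Z.D. Mitrovi\'c, Ky Fan type best approximation theorem for a class of factorizable multifunctions, \textit{Anal. Theory Appl.} 28 (2012) 101--110.

\bibitem{ostrand} P.A. Ostrand, Dimension of metric spaces and Hilbert's problem 13, \textit{Bull. Amer. Math. Soc.} 71 (1965) 619--622.

\bibitem{park} S. Park, Best approximation theorems for composites of upper semicontinuous maps, \textit{Bull. Austral. Math. Soc.} 51 (1995) 263--272.

\bibitem{petersen} D. Petersen, A remark on singular cohomology and sheaf cohomology, arXiv:2102.06927 (2021).

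\bibitem{reich} S. Reich, Approximate selections, best approximations, fixed points, and invariant sets, \textit{J. Math. Anal. Appl.} 62 (1978) 104--113.

\bibitem{rt} J. Reiterman and W. Tholen, Effective descent maps of topological spaces, \textit{Topology Appl.} 57 (1994) 53--69.

\bibitem{sehgal} V.M. Sehgal and S.P. Singh, A generalization to multifunctions of Fan's best approximation theorem, \textit{Proc. Amer. Math. Soc.} 102 (1988) 534--537.

\bibitem{sella} Y. Sella, Comparison of sheaf cohomology and singular cohomology, arXiv:1602.06674 (2016).

\bibitem{stacks} The Stacks Project Authors, \textit{The Stacks Project}, chapter ``Cohomology of Sheaves'', sections ``The Leray spectral sequence'' and ``Proper base change in topology''.

\bibitem{sv} A. Sultana and S. Valecha, Best approximate solution for generalized Nash games and quasi-optimization problems, arXiv:2204.00782 (2022).

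\bibitem{sv2} A. Sultana and S. Valecha, Projected solution for generalized Nash games with non-ordered preferences, arXiv:2305.07275 (2023).

\bibitem{tian} G. Tian and J. Zhou, The maximum theorem and the existence of Nash equilibrium of (generalized) games without lower semi-continuities, \textit{J. Math. Anal. Appl.} 166 (1992) 351--364.

\end{thebibliography}
\end{document}
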